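# Hard to Control Need Not Mean Hard to Learn: Limits of Cost-Based Lower Bounds for Offline LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much offline data a large optimal cost forces on the learner of a linear-quadratic regulator. We consider open-loop stable systems with bounded matrices, all entries unknown, identity cost and noise matrices, and a unit input energy budget. For every state dimension $n\ge3$ and every $J\ge1$, we construct a controllable system with optimal cost at least $J$ on which least squares and certainty equivalence reach constant *absolute* excess cost from $\mathrm{poly}(n)\,J^{5/(2n-1)}$ samples. In particular, the optimal cost can be exponential in $n$ while polynomially many samples suffice. For long enough experiments, the local minimax constant of these systems is bounded independently of $J$. Conversely, every system in the class with optimal cost at least $J$ has a stabilizable alternative such that succeeding on both takes $\Omega(J^{1/(2n+1)})$ samples. The optimal cost thus forces a sample complexity with exponent of order exactly $1/n$.

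## 1 Introduction

The linear-quadratic regulator (LQR) is a standard test case for asking which features of a system make reinforcement learning expensive. Upper bounds show that, under nondegenerate noise, a well-conditioned control problem can be learned from little data (Mania et al., 2019; Simchowitz and Foster, 2020). Lee et al. (2023) pursue the converse in the offline setting. Their lower bound is a ratio of a condition number to a signal-to-noise ratio. Its numerator grows with the Riccati solution and the optimal state covariance, which they read as showing that hardness of control carries over to learning. Their illustration is the scalar system
$$y_{t+1}=(1-\gamma)y_t+\gamma u_t+w_t,\qquad \gamma\to0. \tag{1}$$

The denominator of that ratio also depends on the system. This leaves open how much hardness of learning follows from hardness of control alone. We show that very little does. Placing an actuator of dimension $O(\log(1/\gamma))$ in front of (1) adds unknown parameters and cannot lower the optimal cost. Yet it lowers the sample complexity from $\Omega(\gamma^{-2})$ to $\mathrm{polylog}(1/\gamma)$.

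**Notation:** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|x\|_P^2=x^\top Px$. For a matrix function $Y(q)=\sum_tY_tq^t$ on the unit circle, we write $[Y]_+=\sum_{t\ge0}Y_tq^t$ and
$$\|Y\|_\infty=\sup_{|q|=1}\|Y(q)\|,\qquad \|Y\|_2^2=\sum_t\|Y_t\|_F^2.$$
For power series we also use the submultiplicative norm $\|Y\|_w=\sum_{t\ge0}\sqrt{t+1}\,\|Y_t\|$. The letters $c$ and $C$ denote positive absolute constants that may change between appearances.

**Problem Formulation.** The unknown parameter is $\theta=[A\ B]$ in
$$X_{t+1}=AX_t+BU_t+W_t,\qquad X_0=0\in\mathbb R^n,\qquad W_t\overset{iid}{\sim}\mathcal N(0,I).$$
The learner observes $Z_t=(X_t,U_t)$, $0\le t<T$, in each of $N$ experiments, with $T\ge2$. Inputs may be adaptive and randomized, and their total expected energy is at most $NT$. The learner then returns a gain $\hat K$. The stage cost is $\|x\|^2+\|u\|^2$. This is the setting of Lee et al. (2023) with $F=0$, $Q=I$, $R=I$, $\Sigma_W=I$ and $\sigma_{\tilde u}=1$.

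For stabilizable $\theta$, let $P$ be the Riccati solution and $K=K(\theta)$ the optimal gain. Put $A_{cl}=A+BK$ and $\Psi=I+B^\top PB$. The optimal cost is $J(\theta)=\operatorname{tr}P$, and $\Sigma_X$ is the stationary state covariance under $K$. The excess average cost of a stabilizing gain is
$$\mathsf{EC}(\hat K;\theta)=\sum_{t\ge0}\big\|\Psi^{1/2}(\hat K-K)(A+B\hat K)^t\big\|_F^2. \tag{2}$$
It is infinite for other gains. The finite-horizon excess cost $\mathsf{EC}_T$ of Lee et al. (2023) is the same sum with weights $(1-(t+1)/T)_+$. Hence
$$\tfrac12\|\Psi^{1/2}(\hat K-K)\|_F^2\le\mathsf{EC}_T\le\mathsf{EC}.$$

We measure hardness of learning in two ways. The first is the local minimax excess cost. For a fixed $\alpha\in(0,1/2)$, it is
$$\mathcal M_{N,T}(\theta)=\inf_{\text{experiment, learner}}\ \sup_{\|\theta'-\theta\|_F\le N^{-\alpha}}\mathbf E_{\theta'}\,\mathsf{EC}_T(\hat K;\theta').$$

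The second is non-asymptotic. The *sample complexity* $\mathcal S(\theta)$ is the least $NT$ with the following property. For every stabilizable $\theta'$ of the same size, some experiment and learner achieve
$$\mathbf P_\vartheta\big[\mathsf{EC}(\hat K;\vartheta)\le\tfrac14\big]\ge\tfrac34\qquad\text{for both }\vartheta=\theta\text{ and }\vartheta=\theta'.$$
A lower bound on $\mathcal S$ therefore applies even to learners who are told the two candidates. Our main upper bound uses a learner with no prior knowledge of the system.

Finally, $\mathcal C_n$ is the class of $n$-state systems, with any number of inputs, satisfying $\rho(A)<1$, $\|A\|\le2$ and $\|B\|\le1$.

### 1.1 Contributions

The following statement summarizes Theorems 2.1 and 2.2 and Proposition 3.1.

**Theorem 1.1 (Main result).** *For all $n\ge3$ and $J\ge1$,*
$$c\,J^{\frac1{2n+1}}\ \le\ \min\{\mathcal S(\theta):\theta\in\mathcal C_n,\ J(\theta)\ge J\}\ \le\ n^C J^{\frac5{2n-1}}.$$
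*The upper bound holds for an explicit controllable single-input system. On that system, the same amount of data suffices for least squares and certainty equivalence with white-noise inputs.*

We also reach the following conclusions.

- Already with three states, $J(\theta)$, $\|\Sigma_X\|$ and $1/(1-\rho(A_{cl}))$ can diverge while $\limsup_N NT\mathcal M_{N,T}$ stays bounded, provided the experiments are long enough. The signal-to-noise ratio in the bound of Lee et al. (2023) therefore cannot be dropped in favor of a bound that diverges with these quantities.
- For large $n$, there are systems with optimal cost at least $2^n/3$ on which certainty equivalence reaches excess cost $\varepsilon\le1/4$, with probability $1-\delta$, from $\mathrm{poly}(n)/(\delta\varepsilon)$ samples.
- For stable single-input systems with $\Psi>4$, the power of the optimal *input* does force hardness as $T\to\infty$. In that limit, this raises the lower bound for the chain example of Lee et al. (2023) from order $4^n$ to order $(2+2\rho)^{2n}/n^2$.

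### 1.2 Related Work

**Lower bounds for offline control.** Wagenmaker et al. (2021) characterize the asymptotic excess cost through the cost Hessian and the Fisher information. Lee et al. (2026) extend this to partial observations, and He et al. (2026) bound the average risk. To our knowledge, these works do not determine how small the complexity can be at a given optimal cost. Tsiamis et al. (2022), Zeng et al. (2023) and Lee et al. (2023) exhibit particular systems that are exponentially hard. We ask what holds for *every* system with a large cost.

Our lower bound uses the perturbations of Polderman (1986), as do Simchowitz and Foster (2020) and Lee et al. (2023). It needs no burn-in time. Measuring an instance by its hardest alternative follows Cai and Low (2015).

**Certainty equivalence.** The guarantees of Mania et al. (2019) and Simchowitz and Foster (2020) need a model error that is polynomially small in $\|P\|$. Fujinami et al. (2025) report burn-in times scaling with $\|P\|^{10}$ for certainty equivalence and at least $\|P\|^4$ for robust synthesis. On our exponential example, these results ask for exponentially many samples.

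Perdomo et al. (2021) use covariance-weighted perturbation bounds, and Newton et al. (2026) study Riccati perturbations in the frequency domain. Our Lemma 2.1 rests on the classical Youla parametrization and return difference identity. It compares the noise response and the input response frequency by frequency.

**System identification.** Marginal stability is known to help in estimating $A$ (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019). This alone does not explain our example, because $B$ is still estimated only to accuracy about $(NT)^{-1/2}$. That error is made harmless by integrators in the loop, a mechanism related to the internal model principle (Francis and Wonham, 1976).

## 2 Excess Cost Bounds

Both bounds use the responses of the optimal closed loop:
$$\Phi=(I-qA_{cl})^{-1},\qquad G=\begin{bmatrix}I\\K\end{bmatrix}\Phi,\qquad \iota=\begin{bmatrix}0\\I\end{bmatrix},\qquad H=\iota+qGB,\qquad M_t=PA_{cl}^tB.$$
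Here $G$ is the response of $(x,u)$ to an initial state, and $H$ is its response to an input disturbance. On the unit circle,
$$H^*G=\sum_{t\ge0}q^{-t-1}M_t^\top,\qquad H^*H=\Psi. \tag{3}$$
To check this, use $\sum_tG_t^\top G_t=P$ and $K+B^\top PA_{cl}=0$. For $j\ge0$, the coefficient of $q^j$ in $H^*G$ is $(K+B^\top PA_{cl})A_{cl}^j=0$, and that of $q^{-j-1}$ is $M_j^\top$. The nonconstant terms of $H^*H=H^*\iota+qH^*GB$ cancel in the same way.

### 2.1 A costly system that is easy to learn

In this subsection there is a single input. For $\Lambda\succ0$, define
$$\kappa(\theta,\Lambda)=\Big(1+\sup_t\|M_t\|\Big)\|\Lambda^{-1/2}G\|_w+\Big\|\,\|G\|\,\|\Lambda^{-1/2}H\|\,\Big\|_\infty+\Big\|\,\|G\|^2\,\|\Lambda^{-1/2}H\|\,\Big\|_2 .$$
The inner norms in the last two terms are taken pointwise in $q$. A very large $G$ is thus harmless at frequencies where $\Lambda^{-1/2}H$ is very small.

**Lemma 2.1.** *Let $r=\|\Delta\Lambda^{1/2}\|_F$ and $\kappa=\kappa(\theta,\Lambda)$. If $\kappa r\le1/32$, then $\theta+\Delta$ is stabilizable and*
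$$\mathsf{EC}\big(K(\theta+\Delta);\theta\big)\le256\,\kappa^2r^2.$$

The proof is in Appendix A.1. We apply the lemma to data generated by i.i.d. inputs $U_t\sim\mathcal N(0,1)$. Let $N_1=N(T-1)$ and
$$\Lambda_T=\frac1{T-1}\sum_{t=0}^{T-2}\mathbf E_\theta Z_tZ_t^\top,\qquad \hat\Lambda=\frac1{N_1}\sum Z_tZ_t^\top,\qquad Y=\frac1{N_1}\sum W_tZ_t^\top.$$
The last two sums run over all observed transitions. The least squares estimate is $\hat\theta=\theta+Y\hat\Lambda^{-1}$.

**Lemma 2.2.** *For $T\ge3$,*
$$\mathbf P[\hat\Lambda\not\succeq\Lambda_T/2]\le\frac{12(n+1)^2}N,\qquad \mathbf E\|Y\Lambda_T^{-1/2}\|_F^2=\frac{n(n+1)}{N_1}.$$
*When $\hat\Lambda\succeq\Lambda_T/2$, we have $\|(\hat\theta-\theta)\Lambda_T^{1/2}\|_F\le2\|Y\Lambda_T^{-1/2}\|_F$.*

*Proof.* The matrix $\Lambda_T^{-1/2}\hat\Lambda\Lambda_T^{-1/2}$ is an average of $N$ i.i.d. positive semidefinite matrices with mean $I$. The Frobenius norm of each is at most its trace. The trace is a nonnegative Gaussian quadratic form with mean $n+1$, so its second moment is at most $3(n+1)^2$. Chebyshev's inequality gives the first claim. The second follows from orthogonality of martingale increments, and the third from the formula for $\hat\theta$. ∎

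We now give the construction. Fix $n\ge3$ and set
$$k=n-1,\qquad a=1-\gamma,\qquad\beta=1/n,\qquad b=\beta^2.$$
The system $\theta_{n,\gamma}$ has state $(y,\zeta_1,\dots,\zeta_k)$ and noiseless dynamics
$$y^+=ay+\gamma\zeta_1,\qquad \zeta_j^+=a\zeta_j+b\sum_{i>j}\zeta_i+\beta u,\quad 1\le j\le k. \tag{4}$$
This is system (1) driven through $k$ leaky integrators. It belongs to $\mathcal C_n$. Define
$$T_0=4n^4\gamma^{-5/(2n-1)}.$$

**Lemma 2.3.** *There is an absolute constant $C_0$ such that, for $n\ge3$ and $0<\gamma\le n^{-C_0}$, the system $\theta=\theta_{n,\gamma}$ is controllable and satisfies*
$$\frac1{3\gamma}\le J(\theta)\le\frac{0.45}\gamma,\qquad 1-\rho(A_{cl})\le n^C\gamma,\qquad \kappa(\theta,\Lambda_T)\le n^C\ \text{ for all }T\ge T_0.$$

The proof is in Appendix A.2. The learner cannot ignore the costly state. Any gain with zero weight on $y$ has cost at least $\sum_ta^{2t}\ge1/(2\gamma)$, so its excess cost is at least $0.05/\gamma$.

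**Theorem 2.1.** *Let $n\ge3$, $0<\gamma\le n^{-C_0}$, $\varepsilon\in(0,1/4]$ and $\delta\in(0,1)$. Collect data from $\theta_{n,\gamma}$ with i.i.d. $\mathcal N(0,1)$ inputs, and estimate all entries of $[A\ B]$ by least squares. If*
$$T\ge T_0,\qquad N\ge\frac{24(n+1)^2}\delta,\qquad NT\ge\frac{n^C}{\delta\varepsilon},$$
*then $\mathsf{EC}(K(\hat\theta);\theta_{n,\gamma})\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* By Lemma 2.2 and Markov's inequality, with probability at least $1-\delta$,
$$\hat\Lambda\succeq\Lambda_T/2,\qquad\|Y\Lambda_T^{-1/2}\|_F^2\le\frac{2n(n+1)}{\delta N_1}. \tag{5}$$
Then $r=\|(\hat\theta-\theta)\Lambda_T^{1/2}\|_F$ satisfies $r^2\le16n(n+1)/(\delta NT)$. Lemma 2.3 gives $256\kappa^2r^2\le\varepsilon\le1/4$, so Lemma 2.1 applies. ∎

**Corollary 2.1.** *For $n\ge3$, $0<\gamma\le n^{-C_0}$ and $T\ge T_0$,*
$$\limsup_{N\to\infty}NT\,\mathcal M_{N,T}(\theta_{n,\gamma})\le n^C.$$

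*Proof.* Write $\theta=\theta_{n,\gamma}$ and $\Lambda=\Lambda_T(\theta)$. Project $\hat\theta$ onto the ball $\|\theta'-\theta\|_F\le N^{-\alpha}$ in the norm $\|\cdot\Lambda^{1/2}\|_F$, and return the optimal gain of the projection. The ball is convex, so this does not increase the error.

For large $N$, continuity gives $\kappa(\theta',\Lambda)\le2\kappa(\theta,\Lambda)$ and $\Lambda_T(\theta')\succeq\Lambda/2$ throughout the ball, and Lemma 2.1 applies to any two of its points. By Lemma 2.2 under $\theta'$, the mean squared weighted error is at most $8n(n+1)/N_1+O(N^{-1-2\alpha})$, uniformly over the ball. Now use Lemmas 2.1 and 2.3 and $\mathsf{EC}_T\le\mathsf{EC}$. ∎

### 2.2 A lower bound for every system

Let $\theta\in\mathcal C_n$, with any number of inputs. Put $p=\|P\|$ and $\mu=\|PA_{cl}\|$. The Riccati equation reads $P=I+A^\top PA_{cl}$, so $\mu\ge p/4$ whenever $p\ge2$. Choose a unit vector $g$ with $\|g^\top PA_{cl}\|=\mu$ and any unit vector $h$ in the input space. Define
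$$\Delta_0=gh^\top\Psi^{1/2}\,[-K\ \ I].$$

**Lemma 2.4.** *Suppose $p\ge1600$.*

1. *Let $0<\varepsilon\le1/4$ and $\omega=20\sqrt\varepsilon/\mu$. Then $\theta+\omega\Delta_0$ is stabilizable, and no gain has $\mathsf{EC}\le\varepsilon$ for both $\theta$ and $\theta+\omega\Delta_0$.*
2. *We have $\|\Delta_0\|_F^2\le8p$, and every experiment satisfies $\sum\mathbf E_\theta\|\Delta_0Z_t\|^2\le800\,np\,NT^{2n+1}$.*

The proof is in Appendix A.3. We combine it with the chain rule for the laws of the data,
$$\mathrm{KL}(\mathbf P_\theta\,\|\,\mathbf P_{\theta+\Delta})=\tfrac12\sum\mathbf E_\theta\|\Delta Z_t\|^2, \tag{6}$$
and with the following form of Le Cam's method. Let
$$\Sigma_T=\sum_{t\ge0}\Big(1-\frac{t+1}T\Big)_+A_{cl}^t(A_{cl}^t)^\top.$$
Then $\Sigma_T\succeq I/2$, and $\Sigma_T\to\Sigma_X$ as $T\to\infty$.

**Lemma 2.5.** *Let $\theta$ be stable, and let $\dot K$ be the derivative of $K(\theta+\omega\Delta)$ at $\omega=0$. If every experiment satisfies $\sum\mathbf E_\theta\|\Delta Z_t\|^2\le NTL$, where $L>0$ does not depend on $N$, then*
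$$\liminf_{N\to\infty}NT\,\mathcal M_{N,T}(\theta)\ge\frac{\|\Psi^{1/2}\dot K\Sigma_T^{1/2}\|_F^2}{22L}.$$

*Proof.* Take $\omega^2=1/(4NTL)$. Then $\theta+\omega\Delta$ lies in the ball for large $N$. By (6) and Pinsker's inequality, the two data laws are within $1/4$ in total variation.

Write $\mathcal Q(D)=\|\Psi^{1/2}D\Sigma_T^{1/2}\|_F^2$. A gain with $\mathsf{EC}_T(\hat K;\theta)=O(\omega^2)$ is within $O(\omega)$ of $K$. Its two losses are then $\mathcal Q(\hat K-K)$ and $\mathcal Q(\hat K-K-\omega\dot K)$, up to $o(\omega^2)$. So for every gain the two losses sum to at least $\omega^2\mathcal Q(\dot K)/2-o(\omega^2)$. The larger of the two risks is at least $3/8$ of this. ∎

**Theorem 2.2.** *Let $\theta\in\mathcal C_n$ satisfy $\|P\|\ge1600$, and let $0<\varepsilon\le1/4$. There is a stabilizable $\theta'$ with $\|\theta'-\theta\|_F\le C\sqrt{\varepsilon/\|P\|}$ such that achieving $\mathsf{EC}\le\varepsilon$ with probability $3/4$ under both $\theta$ and $\theta'$ requires*
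$$NT^{2n+1}\ge\frac{c\,\|P\|}{n\varepsilon}.$$
*Moreover, for every $T\ge2$,*
$$\liminf_{N\to\infty}NT\,\mathcal M_{N,T}(\theta)\ge\frac{c\,\|P\|}{nT^{2n}}.$$

*Proof.* Take $\theta'=\theta+\omega\Delta_0$ from Lemma 2.4, so that $\omega^2\le6400\varepsilon/p^2$. The two success events are disjoint. The total variation distance is therefore at least $1/2$, and so is the divergence (6). Lemma 2.4 bounds that divergence by $400\,\omega^2np\,NT^{2n+1}$, which gives the first claim.

For a direction $\Delta_B[-K\ I]$, the derivative of the gain is $-\Psi^{-1}\Delta_B^\top PA_{cl}$ (Simchowitz and Foster, 2020, Lemma B.1; Lee et al., 2023, Section 3.1). For $\Delta_0$ this gives $\|\Psi^{1/2}\dot K\|_F=\mu\ge p/4$. Apply Lemma 2.5 with $L=800\,npT^{2n}$. ∎

The alternative in the first claim need not be open-loop stable. In the second claim it is stable for all large $N$.

## 3 Consequences of the Bounds

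Proofs for this section are in Appendix B.

### 3.1 Dependence on the optimal cost

**Proposition 3.1.** *Let $n\ge3$ and $J\ge1$. Every $\theta\in\mathcal C_n$ with $J(\theta)\ge J$ satisfies $\mathcal S(\theta)\ge cJ^{1/(2n+1)}$. For $\gamma=\min\{1/(3J),n^{-C_0}\}$,*
$$J(\theta_{n,\gamma})\ge J\qquad\text{and}\qquad\mathcal S(\theta_{n,\gamma})\le n^CJ^{5/(2n-1)}.$$

The optimal cost alone thus constrains the *length* of the experiments. By Theorem 2.2, experiments much shorter than $J^{1/(2n)}$ make the local minimax constant of every costly system in $\mathcal C_n$ large. By Corollary 2.1, length $n^CJ^{5/(2n-1)}$ can remove the dependence on $J$ altogether.

### 3.2 Exponential cost with polynomial data

**Proposition 3.2.** *Let $n$ be sufficiently large and $\gamma=2^{-n}$. The scalar system (1) has $\mathcal S\ge4^{n-1}$. The optimal cost of $\theta_{n,\gamma}$ is at least that of (1), which is at least $2^n/3$. On $\theta_{n,\gamma}$, the learner of Theorem 2.1 has $\mathsf{EC}\le\varepsilon$ with probability $1-\delta$, for any $\varepsilon\in(0,1/4]$ and $\delta\in(0,1)$, when*
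$$T=32n^4,\qquad N\ge n^C/(\delta\varepsilon).$$

For fixed $\varepsilon$ and $\delta$, the whole data set is exponentially shorter than the time constant of the mode being regulated. The estimated model also contains a spurious direct path from $u$ to $y$. Its typical size is $(NT)^{-1/2}$, exponentially more than the true coupling $\gamma$. Intuitively, the learned controller does not use this path, because a sustained input would drive the integrators to a prohibitive cost.

### 3.3 A system-theoretic quantity that does force hardness

In (4), the power $K\Sigma_XK^\top$ of the optimal input is at most $\kappa^2\le n^C$, although the cost is huge. The next bound shows that a large input power is an obstruction once $\Psi$ is bounded away from $4$ from above. No Gramian appears in it.

**Proposition 3.3.** *For every stable single-input system with $B\ne0$,*
$$\liminf_{T\to\infty}\ \liminf_{N\to\infty}NT\,\mathcal M_{N,T}(\theta)\ge\frac{(\sqrt\Psi-2)_+^2\;K\Sigma_XK^\top}{22\,\|B\|^2}.$$
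*Suppose $A$ is bidiagonal, with a fixed $\rho\in(0,1)$ on the diagonal and $2$ on the superdiagonal, and $B=e_n$. Then the right-hand side is at least $c\,(2+2\rho)^{2n}/n^2$ for all large $n$.*

Lee et al. (2023) obtain order $4^n$ for this chain, without taking $T$ large. We use their perturbation direction and evaluate the derivative through (3).

## 4 Conclusion

Among stable systems with bounded matrices and $n\ge3$ states, an optimal cost $J$ forces $J^{\Theta(1/n)}$ offline samples, up to polynomial factors in $n$. Stronger lower bounds must use more about the system, such as its excitability or the power of its optimal input.

We have determined the order of the exponent but not its value, which lies between $1/(2n+1)$ and $5/(2n-1)$. We have not optimized the polynomial factors. Our experiments also let the state grow large, as an input energy budget permits. A budget on the state would define a different problem.

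## A Proofs from Section 2: Excess Cost Bounds

### A.1 Proof of Lemma 2.1

Write $\nu=\kappa r\le1/32$ and $[\hat A\ \hat B]=\theta+\Delta$. Here $\Psi\ge1$ is a scalar.

**The perturbed system under $K$.** We have $\|\Delta G\|_w\le\nu$ and $\|q\Delta G\|_w\le\sqrt2\,\|\Delta G\|_w$. So $S=(I-q\Delta G)^{-1}$ is a power series with
$$\|S-I\|_w\le2\|\Delta G\|_w,\qquad\|S\|_\infty\le\tfrac{32}{31},\qquad\|S^{-1}\|_\infty\le\tfrac{33}{32}.$$
Since $I-q(\hat A+\hat BK)=S^{-1}\Phi^{-1}$, the gain $K$ stabilizes $\theta+\Delta$. Its responses there are
$$\hat\Phi=\Phi S,\qquad\hat G=GS,\qquad\hat H=\iota+q\hat G\hat B=H+q\hat G\Delta H.$$
The last equality uses $\hat B=B+\Delta\iota$ and $S=I+qS\Delta G$. Thus $\|\hat H-H\|_\infty\le2\nu$. By (3), $\sqrt\Psi/2\le\|\hat H\|\le3\sqrt\Psi/2$ on the circle.

**The perturbed optimum.** Let $\hat K=K(\theta+\Delta)$, $D=\hat K-K$ and $E=D(I-q(\hat A+\hat B\hat K))^{-1}$. For every square-summable row power series $E'$, the columns of $\hat G+\hat HE'$ are trajectories of $\theta+\Delta$ starting from the basis vectors. The choice $E'=E$ minimizes their cost, so
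$$[\hat H^*\hat HE]_+=-[\hat H^*\hat G]_+. \tag{7}$$
Pairing with $E$ gives $\|E\|_2\le(4/\Psi)\|[\hat H^*\hat G]_+\|_2$. Now expand
$$\hat H^*\hat G=H^*G+H^*G(S-I)+(\hat H-H)^*\hat G.$$

- The first term has only negative powers, by (3).
- Let $m=\sup_t\|M_t\|$. For a constant matrix $F$, the series $[H^*GFq^t]_+$ has at most $t$ nonzero coefficients, each of norm at most $m\|F\|$. The second term therefore contributes at most $m\|S-I\|_w\le2m\|\Delta G\|_w$.
- The third term is bounded pointwise by $2\|G\|^2\|\Delta H\|$.

The total is at most $2\nu$. Since $D=E_0$, we obtain $\|D\|\le\|E\|_2\le8\nu/\Psi$.

**The true system under $\hat K$.** The resolvent identity gives $D\hat\Phi=(1-qD\hat\Phi\hat B)E$, and $|D\hat\Phi\hat B|\le\|D\|\|\hat H\|\le3/8$. Hence
$$\|D\Phi\|_2=\|D\hat\Phi S^{-1}\|_2\le\tfrac32\|E\|_2.$$
Also $|qD\Phi B|\le\|D\|\sqrt\Psi\le1/4$ on the circle, and hence in the disc. So $\hat K$ stabilizes $\theta$, and
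$$D(I-q(A+B\hat K))^{-1}=\frac{D\Phi}{1-qD\Phi B}.$$
By (2), $\mathsf{EC}(\hat K;\theta)\le\Psi(2\|E\|_2)^2\le256\nu^2$. ∎

### A.2 Proof of Lemma 2.3

Write $f\lesssim g$ when $f\le n^Cg$ for an absolute $C$ that does not depend on $C_0$. We take $C_0$ large enough for the finitely many smallness conditions on $\gamma$ used below. Let $(A_s,B_s)$ be the $\zeta$-subsystem of (4). Partition $P$ and $K=[K_y\ K_\zeta]$ accordingly, and let $e_y$ be the first basis vector.

**Step 1: exponential trajectories.** For $z\in\mathbb C$, put $\tau=z-a$. Subtracting consecutive rows of (4) shows that the kernel of $[zI-A\ \ {-B}]$ is spanned by
$$V(\tau)=\Big(\gamma\beta(\tau+b)^{k-1},\ \ \big(\beta\tau^j(\tau+b)^{k-j}\big)_{j=1}^k,\ \ \tau^{k+1}\Big). \tag{8}$$
This includes $\tau=0$, where the equations force $u=0$ and $\zeta=0$. The kernel is always one-dimensional, so the system is controllable.

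**Step 2: the Riccati solution.** Using zero input from $e_y$ gives $P_{yy}\le1/(1-a^2)\le1/\gamma$.

From a state $(0,\zeta)$, use $u=-\beta\mathbf 1^\top\zeta$. Then $\zeta^+=(aI-bL)\zeta$, where $L$ has ones on and below the diagonal. Since $L+L^\top\succeq I$ and $\|L\|^2\le n^2/2$,
$$\|aI-bL\|^2\le a^2-ab+b/2\le1-b/2.$$
The energy of the $\zeta$-trajectory is thus at most $2n^2\|\zeta\|^2$. The energies of $u$ and $y$ are no larger, because $\beta^2k\le1$ and the filter $\gamma/(z-a)$ has gain one. Therefore
$$\|P_{\zeta\zeta}\|\le6n^2,\qquad\|P\|\lesssim1/\gamma,\qquad\Psi\lesssim1.$$
From $P\succeq K^\top K$ we get $\|K_\zeta\|\lesssim1$. The $(y,y)$ entry of $P=I+A^\top PA-K^\top\Psi K$ reads $\Psi K_y^2=1-(1-a^2)P_{yy}$, so $|K_y|\le1$.

Treating $\zeta_1$ as the input of (1) shows that $P_{yy}\ge p_1$, where $p_1=1+a^2p_1/(1+\gamma^2p_1)$ is the optimal cost of (1). We have $p_1\le1/\gamma$ and $a^2/(1+\gamma)\ge1-3\gamma$. Hence $p_1\ge1+(1-3\gamma)p_1$, and
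$$J(\theta)\ge p_1\ge1/(3\gamma).$$

For the upper bound, scale $V(-\gamma/2)$ to have first entry $1$. Its second entry is $-1/2$, and the others are $\lesssim\gamma$ in modulus. It generates a trajectory that decays with ratio $1-3\gamma/2$ and has cost at most $0.42/\gamma$. The initial state differs from $e_y$ by some $(0,\zeta)$ with $\|\zeta\|\le1$. So $\sqrt{P_{yy}}\le\sqrt{0.42/\gamma}+\sqrt6\,n$, and $J(\theta)\le P_{yy}+6n^3\le0.45/\gamma$.

**Step 3: the closed loop has one slow mode.** Let $A_f=A_s+B_sK_\zeta$ and $\sigma=1/(48n^2)$. For $x=(0,\zeta)$, we have $A_{cl}x=(\gamma\zeta_1,A_f\zeta)$ and $\|A_{cl}x\|_P^2\le\|x\|_P^2-\|x\|^2$. By Step 2,
$$\|(0,A_f\zeta)\|_P\le(1-4\sigma+\sqrt\gamma)\|x\|_P\le(1-2\sigma)\|x\|_P.$$
Hence $\|(zI-A_f)^{-1}\|\lesssim1$ for $|z|\ge1-\sigma$. In that region, the Schur complement of $zI-A_f$ in $zI-A_{cl}$ is
$$z-a-\gamma\,e_1^\top(zI-A_f)^{-1}B_sK_y,$$
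and its last term is $\lesssim\gamma$ in modulus. By Rouché's theorem on $|z-a|=\sigma/2$, it has exactly one zero $\lambda$ in the region. This zero is simple and real, and $|\lambda-a|\lesssim\gamma$. The Lyapunov inequality gives $1-\lambda^2\ge1/\|P\|$. Therefore $\gamma\lesssim1-\lambda\lesssim\gamma$.

On $|z|=1-\sigma$ the Schur complement has modulus at least $\sigma/2$, so $\|(zI-A_{cl})^{-1}\|\lesssim1$ there. Let $\Pi$ be the spectral projector of $\lambda$. Cauchy's formula gives
$$A_{cl}^t=\lambda^t\Pi+A_{cl}^t(I-\Pi),\qquad\|A_{cl}^t(I-\Pi)\|\lesssim(1-\sigma)^t. \tag{9}$$
The right and left eigenvectors are
$$v=\big(1,\ (\lambda I-A_f)^{-1}B_sK_y\big),\qquad \tilde v^\top=\big(1,\ \gamma e_1^\top(\lambda I-A_f)^{-1}\big).$$
We have $|\tilde v^\top v-1|\lesssim\gamma$ and $\Pi=v\tilde v^\top/(\tilde v^\top v)$. So $\|\Pi\|\lesssim1$ and $\|\Pi B\|\lesssim\gamma$.

From $P=\sum_t(A_{cl}^t)^\top(I+K^\top K)A_{cl}^t$ and (9), we get $\|P(I-\Pi)\|\lesssim1$. Also $M_t=\lambda^tP\Pi B+P(I-\Pi)A_{cl}^tB$. For $z=1/q$ on the unit circle, (9) gives $\|G\|\lesssim1/|z-\lambda|$, and $|\tau|\le|z-\lambda|+|\lambda-a|\lesssim|z-\lambda|$. We conclude that
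$$\sup_t\|M_t\|\lesssim1,\qquad\|G(q)\|\lesssim1/|\tau|. \tag{10}$$

**Step 4: the data covariance.** Put $\Lambda=\Lambda_T$, $\eta=b\gamma^{5/(2k+1)}$ and $\ell=2k^2/\eta$. Then
$$\eta^{k+1/2}=b^{k+1/2}\gamma^{5/2}\qquad\text{and}\qquad T\ge T_0\ge2\ell+5.$$
Moreover $\gamma\ell\le72$. This is an equality for $n=3$, and for $n\ge4$ it follows from $\gamma\ell\le2n^4\gamma^{2/7}$.

At least half of the times $0\le t\le T-2$ satisfy $t\ge\ell+1$. So for real $h=(h_x,h_u)$,
$$h^\top\Lambda h\ge\tfrac12\Big(\|h\|^2+\sum_{0\le t\le\ell}(h_x^\top A^tB)^2\Big). \tag{11}$$
Let $c_j=h_x^\top(A-aI)^jB$. Since $(A-aI)^{k+1}=0$,
$$h^\top V(\tau)=h_u\tau^{k+1}+\sum_{j=0}^kc_j\tau^{k-j},\qquad h_x^\top A^tB=a^tf(t),\qquad f(t)=\sum_{j=0}^k\binom tja^{-j}c_j.$$
Let $\bar f=\max_{[0,\ell]}|f|$. Markov's inequality for polynomials of degree at most $k$ gives $|f^{(j)}|\le\eta^j\bar f$ on $[0,\ell]$. The $j$th forward difference of $f$ at zero is $a^{-j}c_j$, so $|c_j|\le\eta^j\bar f$.

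Also $|f|\ge\bar f/2$ within distance $1/(2\eta)$ of its maximizer. This covers at least $1/(4\eta)$ integers in $[0,\ell]$. Since $a^t\ge e^{-144}$ there, (11) gives $\bar f^2\lesssim\eta\,h^\top\Lambda h$. Maximizing over $h$ yields, for every complex $\tau$,
$$\|\Lambda^{-1/2}V(\tau)\|\lesssim|\tau|^{k+1}+\sqrt\eta\,|\tau|^k+\eta^{k+1/2}. \tag{12}$$

**Step 5: the weighted noise response.** Let $\tau_0=\lambda-a$, so that $|\tau_0|\lesssim\gamma$. By Step 1,
$$(v,Kv)=\frac{V(\tau_0)}{\gamma\beta(\tau_0+b)^{k-1}},\qquad\text{and}\qquad(\tau_0+b)^{k-1}\ge b^{k-1}/2.$$
For $k\ge3$ we have $\eta\ge b\gamma^{5/7}\ge|\tau_0|$. For $k=2$ we have $\eta=\gamma/9$. In both cases the right side of (12) at $\tau_0$ is $\lesssim\eta^{k+1/2}$. Hence $\|\Lambda^{-1/2}(v,Kv)\|\lesssim\gamma^{3/2}$.

By (9) and $\Lambda\succeq I/2$, it follows that $\|\Lambda^{-1/2}G_t\|\lesssim\gamma^{3/2}\lambda^t+(1-\sigma)^t$. Cauchy–Schwarz gives $\sum_t\sqrt{t+1}\,\lambda^t\le(1-\lambda)^{-3/2}$, so
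$$\|\Lambda^{-1/2}G\|_w\lesssim1. \tag{13}$$

**Step 6: the weighted input response.** Let $z=1/q$ lie on the unit circle. The vector $H(q)$ belongs to the kernel in Step 1 and has norm $\sqrt\Psi\lesssim1$. Thus
$$\|\Lambda^{-1/2}H\|\lesssim\|\Lambda^{-1/2}V(\tau)\|/\|V(\tau)\|.$$
Apply $|z-x|^2=(1-x)^2+x|z-1|^2$ with $x=a$ and $x=a-b$. This gives
$$|\tau|\ge\gamma,\qquad|\tau+b|\ge b,\qquad|\tau|^2\le(1+2b)|\tau+b|^2,$$
and $(1+2b)^{k/2}\le2$. Since $\|V\|\ge\beta|\tau||\tau+b|^{k-1}$, we obtain
$$\|V\|\gtrsim|\tau|b^{k-1},\qquad\|V\|\gtrsim|\tau|^{k-1},\qquad\text{and, if }k\ge3,\quad\|V\|\gtrsim|\tau|^{k-2}.$$

Divide the three terms of (12) by $\|V\|$. The first becomes $\lesssim|\tau|^2$. The second becomes $\lesssim\sqrt\gamma|\tau|$ if $k=2$, and $\lesssim|\tau|^2$ if $k\ge3$. The third becomes $\lesssim\gamma^{5/2}/|\tau|\le\sqrt\gamma|\tau|$. With (10), this gives
$$\|G\|\,\|\Lambda^{-1/2}H\|\lesssim1,\qquad\|G\|^2\|\Lambda^{-1/2}H\|\lesssim1+\sqrt\gamma/|\tau|.$$
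The mean of $\gamma/|\tau|^2$ over the circle is $\gamma/(1-a^2)\le1$. Together with (10) and (13), this proves $\kappa\lesssim1$. ∎

### A.3 Proof of Lemma 2.4

**Part 1.** Primes refer to $\theta'=\theta+\omega\Delta_0$. The gain $K$ has closed loop $A_{cl}$ and value matrix $P$ on both systems. So $\theta'$ is stabilizable, $P'\preceq P$, and $\mathsf{EC}(K;\theta')=\operatorname{tr}(P-P')$. Since $\omega^2p\le6400\varepsilon/p\le1$,
$$\Psi'\preceq\tilde\Psi:=I+B'^\top PB'\preceq2\Psi+2\omega^2p\,\Psi\preceq4\Psi.$$
On $\theta'$, optimize the first input and use $K$ afterwards. This shows
$$x^\top P'x\le x^\top Px-\|\tilde\Psi^{-1/2}(K+B'^\top PA_{cl})x\|^2.$$
Here $K+B'^\top PA_{cl}=\omega\Psi^{1/2}hg^\top PA_{cl}$. Therefore
$$\chi^2:=\mathsf{EC}(K;\theta')\ge\omega^2\mu^2/4=100\varepsilon. \tag{14}$$

We use two facts about a stabilizing gain $K_1$ with closed-loop resolvent $\Phi_1$, valid on any stabilizable system:
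$$\|\Psi^{1/2}(K_1-K)\|\le\sqrt{\mathsf{EC}(K_1)},\qquad\|\Phi_1-\Phi\|_2\le\sqrt{\mathsf{EC}(K_1)}.$$
The first comes from the $t=0$ term of (2). The second follows from $\Phi_1-\Phi=q\Phi B(K_1-K)\Phi_1$, since (3) gives $\|\Phi B\Psi^{-1/2}\|_\infty\le1$.

Suppose that $\hat K$ has $\mathsf{EC}\le\varepsilon$ on both systems, with resolvents $\Phi_1$ and $\Phi_1'$. Then $\|\Phi-\Phi_1\|_2\le\sqrt\varepsilon$. Passing through the optimal resolvent $\Phi'$ gives $\|\Phi-\Phi_1'\|_2\le\chi+\sqrt\varepsilon$. Hence
$$\begin{aligned}\chi=\|\Psi'^{1/2}(K-K')\Phi\|_2&\le2\|\Psi^{1/2}(K-\hat K)\Phi\|_2+\|\Psi'^{1/2}(\hat K-K')\Phi\|_2\\&\le2(\sqrt\varepsilon+\varepsilon)+\sqrt\varepsilon+\sqrt\varepsilon(\chi+\sqrt\varepsilon).\end{aligned}$$
For $\varepsilon\le1/4$ this gives $\chi\le9\sqrt\varepsilon$, contradicting (14).

**Part 2.** The Bellman equation gives
$$\|\Delta_0(x,u)\|^2\le\|u-Kx\|_\Psi^2=\|x\|^2+\|u\|^2+\|Ax+Bu\|_P^2-\|x\|_P^2\le p\,(8\|x\|^2+3\|u\|^2).$$
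As $\Delta_0$ has rank one, $\|\Delta_0\|_F^2\le8p$.

In a Schur basis, $A$ is a diagonal contraction plus a strictly triangular matrix of norm at most $3$. Products containing $n$ strictly triangular factors vanish. Hence
$$\Gamma:=\sum_{t<T}\|A^t\|\le\sum_{j<n}3^j\binom T{j+1}\le6.4\,T^n.$$
Young's convolution inequality, applied to each sample path, gives
$$\sum\mathbf E\|X_t\|^2\le\Gamma^2\sum\mathbf E\|BU_t+W_t\|^2\le\Gamma^2(n+1)NT.$$
The last step uses that $W_t$ is independent of $U_t$. Since $\Gamma\ge1$, we conclude that $\sum\mathbf E\|\Delta_0Z_t\|^2\le19\,np\,\Gamma^2NT\le800\,np\,NT^{2n+1}$. ∎

## B Proofs from Section 3: Consequences of the Bounds

### B.1 Proof of Proposition 3.1

If $\|P\|\ge1600$, Theorem 2.2 gives $\mathcal S(\theta)^{2n+1}\ge c\|P\|/n\ge cJ/n^2$. Otherwise $J\le1600n$, and $J^{1/(2n+1)}$ is bounded by an absolute constant. This proves the lower bound.

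For the upper bound, let $\theta=\theta_{n,\gamma}$. Lemma 2.3 gives $J(\theta)\ge J$. Use white-noise inputs with $T=\lceil T_0\rceil\le n^CJ^{5/(2n-1)}$. Given a stabilizable $\theta'=\theta+\Delta$, put $r=\|\Delta\Lambda_T^{1/2}\|_F$.

If $\kappa r\le1/32$, return $K(\theta')$. By Lemma 2.1 it succeeds on both systems.

Otherwise, return $K(\theta)$ when the likelihood ratio $d\mathbf P_\theta/d\mathbf P_{\theta'}$ is at least $4$, and $K(\theta')$ when it is not. Under $\theta'$, this errs with probability at most $1/4$, by Markov's inequality. Under $\theta$, on the event (5) with $\delta=1/4$, the log-likelihood ratio is
$$N_1\Big(\tfrac12\operatorname{tr}(\Delta\hat\Lambda\Delta^\top)-\operatorname{tr}(Y\Delta^\top)\Big)\ge\frac{N_1r^2}4-r\sqrt{8n(n+1)N_1}.$$
Since $r>1/(32\kappa)\ge n^{-C}$, this exceeds $\log4$ once $N$ is a sufficiently large fixed power of $n$. ∎

### B.2 Proof of Proposition 3.2

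For large $n$ we have $2^{-n}\le n^{-C_0}$ and $T_0\le32n^4$. The claims about $\theta_{n,\gamma}$ follow from Theorem 2.1 and Step 2 of Appendix A.2.

Compare (1) with the system whose input coefficient is $-\gamma$. Both have optimal cost $p_1\le0.45/\gamma$. Any gain leaves one of them with a closed-loop pole at least $a$, and hence with cost at least $1/(2\gamma)$. The success events are therefore disjoint, so the divergence must be at least $1/2$. By (6) it is at most $2\gamma^2NT$, which gives $NT\ge1/(4\gamma^2)$. ∎

### B.3 Proof of Proposition 3.3

Take $\Delta=[0\ B]$, for which Lemma 2.5 holds with $L=\|B\|^2$. Let $s=\iota^\top H=1+qK\Phi B$. By (3), $|s|\le\sqrt\Psi$ on the circle. Differentiating (7) along $\theta+\omega\Delta$ at $\omega=0$ gives
$$\Psi\dot K\Phi=-\big[H^*G\,q\Delta G+(qG\Delta H)^*G\big]_+.$$
Substitute $\Delta G=BK\Phi$, $\Delta H=Bs$ and $qGB=H-\iota$. The bracket becomes $(\Psi-2\bar s)K\Phi+\bar sH^*G$, and the last term has only negative powers. Thus
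$$\Psi\dot K\Phi=-\Psi K\Phi+2[\bar sK\Phi]_+,\qquad\text{so}\qquad\sqrt\Psi\,\|\dot K\Phi\|_2\ge(\sqrt\Psi-2)\|K\Phi\|_2.$$
For any row vector $D$ we have $\|D\Phi\|_2^2=D\Sigma_XD^\top$. The first claim now follows from Lemma 2.5 and $\Sigma_T\to\Sigma_X$.

For the chain started at $e_n$, the first coordinate equals $2^{n-1}$ at time $n-1$, whatever the inputs. So $\Psi\ge4^{n-1}$. With $z=1/q$ we have $H=s\cdot((zI-A)^{-1}B,\ 1)$. Since $|z-\rho|\le2$, identity (3) gives
$$|s|^2=\frac\Psi{1+\sum_{j=1}^n4^{j-1}|z-\rho|^{-2j}}\ge\frac{|z-\rho|^{2n}}{n+4}.$$
The mean of $|z-\rho|^{2n}$ over the circle is $\sum_j\binom nj^2\rho^{2j}\ge(1+\rho)^{2n}/(n+1)$. Therefore
$$K\Sigma_XK^\top\ge\|K\Phi B\|_2^2=\|s\|_2^2-1\ge\frac{(1+\rho)^{2n}}{(n+1)(n+4)}-1.$$
Combining this with $\Psi\ge4^{n-1}$ proves the second claim. ∎
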